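# Monotone Matrix Estimation under Arbitrary Noise via Smoothed Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate an $m\times n$ matrix whose rows are increasing bi-Lipschitz functions of hidden column features. Each entry is observed with probability $p$, under additive noise of unknown distribution. Shah and Song treated this as a deconvolution problem and obtained logarithmic rates. We show that the relevant quantity is the Fisher information $I_w$ of the noise after Gaussian smoothing at scale $w$. A single estimator, running in time nearly linear in $mn$, recovers every entry to within the largest $w$ at which $w^2I_w\min(mp,npw)$ is at most polylogarithmic. The noise may follow any symmetric law with tails no heavier than Cauchy, and it need not have a density.

Up to logarithmic factors in $p$, this is the minimax rate for *known* noise under every symmetric unimodal law, provided the matrix is not too wide. It is also the minimax rate for every law and every shape once the noise is perturbed by a Gaussian of the same order as the error. For example, the optimal mean squared error is $(mp)^{-1}+(np)^{-2/3}$ under Gaussian noise, $(mp)^{-2}+(np)^{-1}$ under uniform noise, and $(np)^{-2}$ under discrete noise or none.

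**Keywords:** Matrix estimation, Latent variable model, Adaptive estimation, Fisher information, Minimax rate

## 1. Introduction

Matrix estimation asks for the entries of a matrix, given noisy observations of a random fraction $p$ of them. Shah and Song (2018) studied the case in which each row is an unknown increasing function of hidden column features and the noise distribution is unknown. They estimate the distribution of each row by deconvolution, following Fan (1991) and Delaigle et al. (2008). Their mean squared error (MSE) is of order $1/(np)$ without noise and $(\log np)^{-2/\beta}$ under supersmooth noise of order $\beta$. Two questions lie behind these bounds. Which property of the noise determines the difficulty of the problem? And what does it cost not to know the noise?

Deconvolution points to the decay of the characteristic function. The literature on permuted isotonic matrices uses a sub-Gaussian parameter instead. For noise of unit size it gives the rate $(mp)^{-1}+(np)^{-2/3}$ up to logarithms (Flammarion et al., 2019), which is attainable in polynomial time (Pilliat et al., 2024). That rate describes Gaussian noise, but it can be polynomially too slow for other noise of the same variance.

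In this paper we answer both questions one noise law at a time. Suppose that the matrix is already known to within $\delta$. The residuals then reveal the noise law at any resolution somewhat coarser than $\delta$, because all rows share that law. From this blurred law we build a transformation of the residuals that is almost unbiased and whose variance is of the order of the inverse smoothed Fisher information. Averaging the transformed residuals halves $\delta$, and the process repeats until the information runs out.

### 1.1. Our Contributions

The main result is an entrywise error bound that requires no smoothness, shape or Fourier condition on the noise (Theorem 1). Its constants do not depend on the noise law, which may therefore vary with $m$, $n$ and $p$.

The second result is a matching lower bound for every symmetric unimodal law (Theorem 2). It does not follow from the usual comparison of two shifts of the noise, which can be polynomially too small here. We hide the peak of the noise along a random curve that is rough at every scale. Theorem 3 gives a lower bound for all other laws after a small perturbation. Table 1 lists some consequences.

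Table 1: Mean squared error under different noise models, up to logarithmic factors.

| Noise model | Upper bound of Shah and Song | Optimal rate (Corollary 4) |
|---|---|---|
| None | $(np)^{-1}$ | $(np)^{-2}$ |
| Fixed law with an atom | not covered | $(np)^{-2}$ |
| Uniform | not covered | $(mp)^{-2}+(np)^{-1}$ |
| Gaussian | $(\log np)^{-1}$ | $(mp)^{-1}+(np)^{-2/3}$ |
| Laplace or Cauchy | not covered | $(mp)^{-1}+(np)^{-2/3}$ |
| Zero with probability $a$, otherwise Gaussian; $m=n$ | not covered | $(np)^{-2/3}$ if $a\ll(np)^{-1/2}$; $(anp)^{-2}$ if $a\gg(np)^{-1/2}$ |

For square matrices, the first and fourth rows contradict the lower bounds stated in Theorems 4 and 5 of Shah and Song. Appendix A identifies the steps that fail.

### 1.2. Organization

Section 2 defines the model and Section 3 states the results. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 discusses what remains open. Appendix A reviews related work. The lower bounds are proved in Appendix B and the explicit rates in Appendix C.

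## 2. Setup

### 2.1. Problem Statement

Let $m,n\ge2$, and let the hidden column features $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$. Put

$$A(i,j)=g_i(\theta_j),\qquad Z(i,j)=A(i,j)+N(i,j),\qquad (i,j)\in[m]\times[n],$$

where the $N(i,j)$ are independent with common law $\nu$. Each $Z(i,j)$ is observed independently with probability $p$. The features, the noise and the sampling are mutually independent. We wish to estimate $A$ without knowing the $g_i$, the $\theta_j$ or $\nu$.

### 2.2. Performance Metric

We write $\|\cdot\|_\infty$ for the largest absolute entry and set

$$MSE(\hat A)=\frac1{mn}\sum_{i,j}\mathbb E\big(\hat A(i,j)-A(i,j)\big)^2,\qquad R^*(\nu)=\inf_{\hat A}\sup_{g_1,\dots,g_m}MSE(\hat A).$$

The infimum is over all estimators, including those that know $\nu$.

### 2.3. Operating Model Assumptions

Fix constants $0<l<L\le D$ with $D\ge1$. Each $g_i:[0,1]\to[-D,D]$ satisfies

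$$l(y-x)\le g_i(y)-g_i(x)\le L(y-x)\qquad (x\le y).\tag{1}$$

The noise is symmetric about zero, and

$$\mathbb P(|N|>x)\le D/x\qquad(x>0).\tag{2}$$

Shah and Song write $g_i=g(\theta^{(i)}_{row},\cdot)$ with no regularity in the first argument. Our upper bound applies to their model conditionally on the row features. Our lower bounds use independent, identically distributed rows, and they transfer by placing an independent row on each cell of a fine partition of the row features.

Throughout, $\Lambda=\log(3mn)$. The positive constants $c,C$ depend only on $l,L,D$ unless stated otherwise.

### 2.4. The Critical Resolution

Let $G$ be standard normal and independent of $N$. Let $f_w$ be the density of $N+wG$, and let $I_w=\int (f_w')^2/f_w$. For any $p>0$ define

$$r_\nu(p)=\sup\big\{w>0:\ w^2I_w\min(mp,\,npw)\le1\big\}.\tag{3}$$

Here $w^2I_w$ is the information that one observation carries about a shift of size $w$. A column has about $mp$ observations, and a row has about $npw$ observations in a feature interval of length $w$.

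Convolution does not increase Fisher information, so $I_w$ is nonincreasing and $I_w\le w^{-2}$. Hence $r_\nu(p)\ge1/(np)$, and the inequality in (3) holds at $w=r_\nu(p)$ when this is finite.

For finite measures or densities, let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. The square $H^2$ is jointly convex, is subadditive over sums and over products of probability measures, and does not increase under Markov kernels. For probability measures, $H^2/2\le TV\le H$. We also use

$$H\big(f_w,f_w(\cdot-x)\big)\le\tfrac12|x|\sqrt{I_w},\tag{4}$$

$$I_w\ge4\|f_w\|_\infty^2\ge c\,x^{-2}\,\mathbb P(|N|\le x)^2\qquad(x\ge w).\tag{5}$$

The first holds because $\|(\sqrt{f_w})'\|_2^2=I_w/4$. The second follows from $2\|f_w\|_\infty\le\int|f_w'|\le\sqrt{I_w}$, by considering the mass of $f_w$ on $[-2x,2x]$. Together, (2) and (5) give $w^2I_w\ge c\min(w^2,1)$.

## 3. Main Results

### 3.1. Algorithmic Upper Bound on MSE

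**Theorem 1 (Unknown noise)** *There is an estimator $\hat A$ that uses only the data and $p,l,L,D$, runs in time $mn\Lambda^{O(1)}$, and has the following property. For every symmetric $\nu$ satisfying (2), with probability at least $1-(mn)^{-2}$,*

$$\|\hat A-A\|_\infty\le r_\nu\Big(\frac{p}{C\Lambda^8}\Big).$$

*Its MSE is at most $C$ times the square of the right side.*

Symmetry serves only to fix an additive constant; see Remark 9.

### 3.2. Information-theoretic Lower Bounds on MSE

A symmetric law is *unimodal* if it consists of a possible atom at zero and a density that is nonincreasing on $(0,\infty)$. Every scale mixture of centered Gaussians is of this form.

**Theorem 2 (Unimodal noise)** *Let $p\le1/2$ and $\min(mp,np)\ge C$. Suppose that either (a) $\nu$ is unimodal and $mp\ge(np)^{2/3}$, or (b) $\nu$ is log-concave. Then*

$$R^*(\nu)\ge c\,r_\nu(C\Lambda^4p)^2.$$

For these laws, ignorance of the noise and efficient computation together cost at most a polylogarithmic factor in the sampling probability.

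**Theorem 3 (Arbitrary noise)** *Let $p\le1/2$ and $w=r_\nu(p)\le1$. Then the law $\nu'$ of $N+wG$ satisfies $R^*(\nu')\ge cw^2$.*

Theorem 1 is stable under this perturbation. For $t\ge w$ the smoothed information of $\nu'$ at scale $t$ is at least $I_{2t}$, so $r_{\nu'}(8p')\le\max\{w,r_\nu(p')\}$ for all $p'$. The critical resolution is therefore the optimal rate, for every law, among guarantees that survive a perturbation of the same order as the error.

### 3.3. Explicit Rates

Let $\nu_x$ be $\nu$ shifted by $x$, and let $\omega_\nu(t)=\sup_{|x|\le t}H^2(\nu,\nu_x)$.

**Corollary 4** *Let $p\le1/2$ and $\min(mp,np)\ge C\Lambda^8$. Up to powers of $\Lambda$, both $R^*(\nu)$ and the worst-case MSE of $\hat A$ have the following orders. In (a) and (b) the constants may depend on the fixed law.*

*(a) Let $\nu$ be a fixed law $\nu^0$ scaled by $\sigma\in(0,1]$, where $\omega_{\nu^0}(t)\asymp t^\alpha$ on $(0,1]$ for some $\alpha\in(0,2]$. The order is*

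$$\frac{\sigma^2}{(mp)^{2/\alpha}}+\Big(\frac{\sigma^\alpha}{np}\Big)^{2/(1+\alpha)}+\frac1{(np)^2}.$$

*(b) If $\nu$ is a fixed law with an atom, the order is $(np)^{-2}$.*

*(c) Let $m=n$, and let the noise be zero with probability $a\le1/2$ and standard normal otherwise. The order is $(np)^{-2/3}$ if $a\le c\Lambda^{-2}(np)^{-1/2}$, and $(anp)^{-2}$ if $a\ge C\Lambda^4(np)^{-1/2}$.*

Laws with finite Fisher information have $\alpha=2$, the uniform law has $\alpha=1$, and the arcsine law has $\alpha=1/2$. In (c), the MSE jumps from $(np)^{-2/3}$ to $(np)^{-1}$ as $a$ crosses $(np)^{-1/2}$. The modulus $\omega_\nu(t)\asymp a+t^2$ would wrongly suggest a gradual improvement starting at $a=(np)^{-2/3}$.

## 4. Algorithm

### 4.1. Generic Recipe

**Algorithm 1.** Start with the pilot $P=0$ and the accuracy $\delta=D$. Repeat the following for $\bar s=\lceil\log_2(Dn)\rceil$ rounds, and return $\hat A=P$.

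1. Estimate the smoothed noise density from the residuals, and build from it a transformation $T$.
2. Use the transformed residuals to estimate the column averages of $A$. Call two columns neighbors if these estimates are close.
3. Update each entry by averaging over its neighbors in the same row, moving it by at most $\delta$. Then halve $\delta$.

The limit on the update makes a stopping rule unnecessary: rounds that lack sufficient information cannot move the estimate far.

### 4.2. Details

#### 4.2.1. Some notation

Let $\gamma=l/(8L)$. Let $\epsilon\in(0,1/64]$ be a small constant depending on $l,L,D$, and let $C_\epsilon\ge3$ be the constant of Lemma 5 below. Put $q=\epsilon p/(3\bar s)$.

Independently assign each observed entry to fold $k\in[3\bar s]$ with probability $q(1-q)^{k-1}/p$, and otherwise discard it. An entry of the matrix then lies in some fold with probability at most $\epsilon$. Given the first $k-1$ folds, every other entry lies in fold $k$ independently with probability $q$.

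Each round uses three new folds. In a round with pilot $P$ and accuracy $\delta$, set

$$u=2\delta/\epsilon,\qquad w=C_\epsilon\Lambda^{3/2}u,\qquad X(i,j)=Z(i,j)-P(i,j)+wG(i,j),$$

where the algorithm draws independent standard normal variables $G(i,j)$.

#### 4.2.2. Step 1: Estimating the transformation

Form the histogram density of the values $X(i,j)$ in the first fold. Use the bins $[k\delta,(k+1)\delta)$ that meet $[-m,m]$, and set the histogram to zero elsewhere. Let $\hat f$ be its even part and $\hat f_\pm=\hat f(\cdot\mp u)$. With $0/0=0$, define

$$\psi=\frac{\hat f_+-\hat f_-}{\hat f_++\hat f_-},\qquad \Delta=\int\frac{(\hat f_+-\hat f_-)^2}{\hat f_++\hat f_-},\qquad T=\frac{2u}{\Delta}\,\psi.$$

If the fold is empty or $\Delta=0$, set $T=0$.

#### 4.2.3. Step 2: Locating the columns

Define

$$Y(i,j)=P(i,j)+q^{-1}\,T(X(i,j))\,\mathbb I\{(i,j)\text{ is in the second fold}\},$$

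$$Y_{marg}(j)=\frac1m\sum_iY(i,j),\qquad \mathcal N(j)=\{j':|Y_{marg}(j')-Y_{marg}(j)|\le\gamma\delta\}.$$

#### 4.2.4. Step 3: Updating the entries

Define $Y'$ like $Y$, using the third fold. Replace $P(i,j)$ by the average of $Y'(i,j')$ over $j'\in\mathcal N(j)$, clipped to $[P(i,j)-\delta,P(i,j)+\delta]$.

In every round $\delta\ge1/n$, so the histogram has $O(mn)$ bins. After sorting by $Y_{marg}$, each $\mathcal N(j)$ is an interval and the averages come from prefix sums. This gives the stated running time.

## 5. Proof of Theorem 1

Fix a round and write $f=f_w$ and $I=I_w$. Call the round *informative* if

$$\delta^2I\,q\min(m,n\delta)\ge C_1\Lambda^2.\tag{6}$$

The large constant $C_1$ is chosen after $\epsilon$. In Sections 5.1–5.3, the constants $c,C$ do not depend on $\epsilon$ or $C_1$. Since $\delta^2I\le1$, (6) implies $q\min(m,n\delta)\ge C_1\Lambda^2$. It also implies $w^2I\ge u^2I\ge1/(mn)$.

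"With high probability" will mean with failure probability at most $e^{-C'\Lambda}$, where $C'$ can be made as large as desired. This permits union bounds over all entries and rounds.

### 5.1. Step 1 Works

The first lemma shows that the mean of a bounded statistic is almost linear in the shift. Its error is proportional to $\sqrt I$, which matters because $\sqrt I$ can be far smaller than the trivial bound $1/w$.

**Lemma 5** *For $\epsilon\le1/4$ there is $C_\epsilon$ such that the following holds whenever $w=C_\epsilon\Lambda^{3/2}u$ and $w^2I\ge1/(mn)$. Let $|\psi|\le1$ and $\int\psi^2f\le v^2$, where $v\ge e^{-\Lambda}$. Then $\mu(x)=\int\psi(y)f(y-x)\,dy$ satisfies*

$$|\mu'(x)-\mu'(0)|\le\epsilon v\sqrt I\qquad(|x|\le u).\tag{7}$$

*Moreover, $H\big(f(\cdot-u),f(\cdot+u)\big)\ge u\sqrt I/16$.*

**Proof** Rescale so that $w=1$, and put $\rho=\Lambda^{-1/2}$. For $|x|\le\rho$, Hölder's inequality with exponents $1+1/\Lambda$ and $1+\Lambda$ gives

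$$\int\psi^2f(\cdot-x)=\mathbb E\big[\psi^2(N+G)e^{xG-x^2/2}\big]\le v^{2\Lambda/(1+\Lambda)}e^{\Lambda x^2/2}\le16v^2.\tag{8}$$

By Cauchy–Schwarz, $|\mu'|\le4v\sqrt I$ on $[-\rho,\rho]$.

The $k$-th derivative of the standard normal density has $L^1$ norm at most $\sqrt{k!}$, so $|\mu^{(k)}|\le\sqrt{k!}$. Let $\tau$ be the Taylor polynomial of $\mu'$ at zero of degree $K-1$. If $K$ is a large enough multiple of $\Lambda$, depending on $\epsilon$, then on $[-1,1]$

$$|\mu'-\tau|\le\sqrt{(K+1)/K!}\le\tfrac14\epsilon e^{-2\Lambda}\le\tfrac14\epsilon v\sqrt I.$$

Thus $|\tau|\le5v\sqrt I$ on $[-\rho,\rho]$. Bernstein's inequality for polynomials gives $|\tau'|\le6Kv\sqrt I/\rho$ on $[-\rho/2,\rho/2]$. The left side of (7) is therefore at most $(\epsilon/2+6Ku/\rho)v\sqrt I$, which proves (7) for large $C_\epsilon$.

For the last claim, let $\ell=-f'/f$. Since $\ell(N+G)=\mathbb E[G\mid N+G]$, we have $\int\ell^4f\le3$. Put $B=\sqrt{6/I}$ and apply (7) to $\psi=B^{-1}\ell\,\mathbb I\{|\ell|\le B\}$, with $v=\sqrt I/B\ge e^{-\Lambda}$. Here

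$$\mu'(0)\ge(I-3/B^2)/B=v\sqrt I/2,$$

so $\mu(u)-\mu(-u)\ge uv\sqrt I/2$. By (8) and Cauchy–Schwarz, this difference is at most $8v\,H(f(\cdot-u),f(\cdot+u))$. ■

**Lemma 6** *Suppose that $\|P-A\|_\infty\le\delta$ and the round is informative. With high probability, for all $|x|\le u$,*

$$\Big|\int Tf(\cdot-x)-x\Big|\le C\epsilon|x|,\qquad\int T^2f(\cdot-x)\le\frac CI,\qquad\sup|T|\le\frac C{uI}.\tag{9}$$

**Proof** We first bound the error of $\hat f$. With high probability the first fold has $k\ge mnq/4$ entries. Condition on their locations, the features and the earlier rounds. The values $X(i,j)$ are then independent, and each has density $f(\cdot-x)$ for some $|x|\le\delta$.

Let $\bar f$ be the average of these densities, and let $\Pi$ denote averaging over each bin $[k'\delta,(k'+1)\delta)$, $k'\in\mathbb Z$. By convexity and (4),

$$H^2(\Pi\bar f,\Pi f)\le\frac{\delta^2I}4,\qquad H^2(\Pi f,f)\le\frac1\delta\int_{-\delta}^\delta H^2(f,f(\cdot-x))\,dx\le\frac{\delta^2I}4.$$

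By Bernstein's inequality, with high probability each of the $O(m/\delta)$ retained bins contributes at most $C\Lambda/k$ to the squared distance between the histogram and $\Pi\bar f$. By (2), the other bins contribute at most $C(1+w)/m$ in total. The sum is at most

$$\frac{C\Lambda}{nq\delta}+\frac{C(1+w)}m\le\delta^2I,$$

using (6) and $w\le2DC_\epsilon\Lambda^{3/2}/\epsilon$. Taking the even part cannot increase the distance to the even density $f$. Writing $h=u\sqrt I$, we obtain

$$H(\hat f,f)\le2\delta\sqrt I=\epsilon h.$$

We now analyze $T$. Lemma 5 and (4) give $h/32\le H(\hat f_+,\hat f_-)\le2h$. Since $\Delta$ lies between $H^2(\hat f_+,\hat f_-)$ and twice that quantity,

$$h^2/1024\le\Delta\le8h^2.$$

Also $\int\psi^2\hat f_\pm\le\Delta$ and $|\psi|\le1$. The triangle inequality and (4) therefore give $\|\psi\sqrt{f(\cdot-x)}\|_2\le5h$ for $|x|\le u$. The second and third bounds in (9) follow.

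Let $\mu(x)=\int\psi f(\cdot-x)$. Cauchy–Schwarz yields

$$\Big|\mu(\pm u)-\int\psi\hat f_\pm\Big|\le8\epsilon h^2.\tag{10}$$

As $\int\psi(\hat f_+-\hat f_-)=\Delta$, we get $|\mu(u)-\mu(-u)-\Delta|\le16\epsilon h^2$. By (7) with $v=5h$, the oscillation of $\mu'$ on $[-u,u]$ is at most $10\epsilon h^2/u$. Hence

$$|2u\mu'(x)-\Delta|\le36\epsilon h^2\le C\epsilon\Delta\qquad(|x|\le u).$$

Finally, $\psi$ is odd and $f$ is even, so $\mu(0)=0$. Integration gives the first bound in (9). ■

### 5.2. Step 2 Works

Assume the hypotheses and conclusion of Lemma 6. Let $\mathcal E$ be a set of at least $c\min(m,n\delta)$ entries, determined before the second fold is drawn. Let $\varrho$ be the fraction of $\mathcal E$ that lies in earlier folds. We claim that with high probability

$$\Big|\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\big(Y(i,j)-A(i,j)\big)\Big|\le(C\epsilon+\varrho)\delta.\tag{11}$$

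Given the features and the past, the summands are independent. Those in earlier folds are constants of size at most $\delta$. By (9), each of the others has mean at most $C\epsilon\delta$ in absolute value, variance at most $C/(qI)$, and range at most $C/(quI)$. Bernstein's inequality bounds the fluctuation of the average by

$$C\sqrt{\frac\Lambda{|\mathcal E|qI}}+\frac{C\Lambda}{|\mathcal E|quI},$$

which is at most $\epsilon\delta$ by (6). This proves (11). The same statement holds for $Y'$ and the third fold.

**Lemma 7** *With high probability, for every $j$,*

$$\Big\{j':|\theta_{j'}-\theta_j|\le\frac{\gamma\delta}{2L}\Big\}\subseteq\mathcal N(j)\subseteq\Big\{j':|\theta_{j'}-\theta_j|\le\frac{2\gamma\delta}l\Big\}.$$

**Proof** By the Chernoff bound, with high probability each column has at most $2\epsilon m$ entries in any of the folds. Let $\bar g=m^{-1}\sum_ig_i$. For small $\epsilon$, applying (11) to each column gives $|Y_{marg}(j)-\bar g(\theta_j)|\le\gamma\delta/4$. Both inclusions follow because $\bar g$ satisfies (1). ■

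### 5.3. Step 3 Works

**Lemma 8** *If $\|P-A\|_\infty\le\delta$ and the round is informative, then with high probability the updated pilot has error at most $\delta/2$.*

**Proof** Apply the Chernoff bound to the two sets in Lemma 7. With high probability, the inner set has at least $cn\delta$ columns. In each row, the outer set contains at most $C\epsilon n\delta$ entries that belong to a fold.

Thus (11) applies to $Y'$ and $\mathcal E=\{i\}\times\mathcal N(j)$ with $\varrho\le C\epsilon$. For $j'\in\mathcal N(j)$ we also have $|A(i,j')-A(i,j)|\le2L\gamma\delta/l=\delta/4$. The average in Step 3 is therefore within $(1/4+C\epsilon)\delta\le\delta/2$ of $A(i,j)$. Clipping to an interval that contains $A(i,j)$ cannot increase this error. ■

### 5.4. Completing the Proof

Let $r=r_\nu(p/(C\Lambda^8))$. With $\epsilon$ now fixed, $\delta\asymp\Lambda^{-3/2}w$ and $q\ge cp/\Lambda$. Hence

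$$\delta^2Iq\min(m,n\delta)\ge c\Lambda^{-11/2}\,w^2I_w\min(mp,npw).$$

For large $C$, every round with $w>r$ is informative.

The initial pilot has error at most $D$. By Lemma 8 and induction, with probability at least $1-(mn)^{-2}$ we have $\|P-A\|_\infty\le\delta$ at the start of the first round with $w\le r$. That round and all later ones move each entry by at most $2\delta$ in total. The final error is at most $3\delta\le w\le r$. If there is no such round, it is at most $2^{-\bar s}D\le1/n\le r$.

The error never exceeds $3D$, and $r\ge1/n$, so the MSE bound follows. ■

**Remark 9 (Asymmetric noise)** Omit the even part in Step 1, and clip at $u$ instead of $\delta$ in Step 3. Then, for every $\nu$ satisfying (2), the bound of Theorem 1 holds for $\|\hat A-A-b\|_\infty$ with some random scalar $b$.

To see this, suppose $\|P-A-b\|_\infty\le\delta$. Apply the proof to $A+b$ and the noise $N-b$, which has the same $I_w$ and satisfies (2) with a larger constant. Only the identity $\mu(0)=0$ is lost. Since $\int\psi(\hat f_++\hat f_-)=0$, (10) and the oscillation bound give $|\mu(0)|\le13\epsilon h^2$. So $T$ has an extra constant bias $b'$ with $|b'|\le C\delta$, where $C$ is independent of $\epsilon$. Steps 2 and 3 then estimate $A+b+b'$ to within $\delta/2$, and the clipping is inactive. After the informative rounds, the error is at most $\delta+2u\le w$.

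## 6. Discussion

Theorem 1 also solves the collective deconvolution problem of Shah and Song at a polynomial rate. If $\|\hat A-A\|_\infty\le r$, the empirical distribution function of row $i$ of $\hat A$ differs from the row distribution $g_i^{-1}$ by at most $r/l$ plus the Kolmogorov distance of the features from uniform. The latter is $O(\sqrt{\Lambda/n})$ with high probability. The shared column order thus removes the logarithmic barrier whenever $mp$ and $np$ grow polynomially.

We have not optimized the logarithmic factors. We also have not determined the unperturbed risk $R^*(\nu)$ for all multimodal laws, or for all unimodal laws in very wide matrices. There $w^2I_w$ can be small at one scale and large at a finer one. Algorithm 1 stops improving at the first such dip. It would be interesting to know when the finer scale can be reached, and whether this can be done efficiently.

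## Appendix A. Related Works

The model and the use of column averages come from Shah and Song (2018). Sorting followed by local averaging appears in Chan and Airoldi (2014). Flammarion et al. (2019) and Pilliat et al. (2024) allow monotone rows without Lipschitz conditions, so their class of matrices is larger than ours. The Gaussian rate in Table 1 is already implied by their work. Their guarantees do not adapt to the shape of the noise.

The two lower bounds of Shah and Song fail for different reasons. The noiseless proof uses a Lipschitz function that vanishes at any $k$ prescribed points and has $L^2$ norm of order $k^{-1/2}$. For evenly spaced points, such a function has norm $O(1/k)$. The noisy proof applies Fan's lower bound for unlabelled samples to an estimator that knows the column features. That estimator faces a regression problem, to which Fan's bound does not apply.

Logarithmic rates do arise when responses cannot be linked to features (Rigollet and Weed, 2019). Durot and Mukherjee (2024) study that setting under vanishing noise. Gassiat et al. (2022) obtain logarithmic rates for deconvolution with unknown noise in a fixed dimension.

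Updating a pilot with an estimated score goes back to Stone (1975) and Bickel (1982). Montanari et al. (2018) use this idea for low-rank matrices under regular noise. Gupta et al. (2022, 2023) developed smoothed Fisher information as a finite-sample benchmark for a single location parameter, and we take that quantity from them. Our statistic $\psi$ is the robust Hellinger test of Suresh (2021). What we add is the linearization in Lemma 5, the iteration over scales that it permits, and the matching lower bounds.

Fast rates under singular densities are classical (Ibragimov and Has'minskii, 1981). Baraud et al. (2017) obtain such rates in regression with estimators that are not known to be efficiently computable in general. Compton and Valiant (2025) show that two-point testing rates cannot be attained adaptively over symmetric unimodal location families. The threshold in Corollary 4(c) resembles the detection threshold for points on a Lipschitz curve in Arias-Castro et al. (2005). The density bound in Lemma 13 is a form of local nondeterminism (Berman, 1973).

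## Appendix B. Lower Bounds: Proofs of Theorems 2 and 3

Throughout this appendix, $p\le1/2$ and $\kappa=\min\{1,(L-l)/4\}$.

### B.1. Lower Bounding MSE by Testing

Let $0<t\le1$. Let $\mathsf P_+$ and $\mathsf P_-$ be priors on $2\kappa$-Lipschitz functions $\zeta$ that vanish outside $(0,t)$. Require that $\pm\zeta\ge\kappa t/8$ on $[t/4,3t/4]$ under $\mathsf P_\pm$. Such functions satisfy $|\zeta|\le t$.

Let $Q_\pm$ be the law of the following data. Draw $\zeta\sim\mathsf P_\pm$. Each of $n-1$ columns is independently *present* with probability $pt$. A present column reports a uniform position $x\in[0,t]$ and a value drawn from $\nu_{\zeta(x)}$.

**Lemma 10** *If $TV(Q_+,Q_-)\le1/2$, then $R^*(\nu)\ge ct^2$.*

**Proof** Place $\lfloor1/t\rfloor$ disjoint blocks of length $t$ in $[0,1]$. Start each row from the function $(l+L)\theta/2$. On each block, add a translate of an independent draw from $(\mathsf P_++\mathsf P_-)/2$. The resulting rows satisfy the model assumptions.

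Fix $(i,j)$. With probability at least $1/8$, this entry is unobserved and $\theta_j$ lies in the middle half of a block. Reveal all the features. Only the observations of row $i$ in that block carry information about its sign, and their laws are $Q_\pm$. Every test of the sign therefore errs with probability at least $1/4$. An estimate of $A(i,j)$ with error below $\kappa t/8$ would determine the sign. ■

**Lemma 11** *If $t\le1$ and $\omega_\nu(t)\min(mp,npt)\le1/16$, then $R^*(\nu)\ge ct^2$.*

**Proof** If $npt\,\omega_\nu(t)\le1/16$, take $\zeta(x)=\pm\kappa(t/2-|x-t/2|)_+$. Each $Q_\pm$ is within Hellinger distance $1/4$ of the law with $\zeta=0$, so Lemma 10 applies.

If $mp\,\omega_\nu(t)\le1/16$, take $g_i(\theta)=l\theta$ for all $i$. Divide $[0,1]$ into an even number of intervals of equal length $t'\in[ct,t/l]$, and pair consecutive intervals. Reveal $\theta_j$ up to the choice between corresponding points $\theta$ and $\theta+t'$ of a pair. The two laws of column $j$ are within Hellinger distance $1/4$, while its entries differ by $lt'$. The other columns carry no information about the choice. ■

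### B.2. Proof of Theorem 3

By (4), $\omega_{\nu'}(w/2)\le w^2I_w/16$. Apply (3) and Lemma 11 with $t=w/2$. ■

### B.3. Proof of Theorem 2

Let $w=r_\nu(C_2\Lambda^4p)$, where $C_2$ is a large constant and $\min(mp,np)\ge C_2$. Put

$$t=8\sqrt\Lambda\,w,\qquad\eta=t^2I_w+e^{-8\Lambda}.$$

Since $s^2I_s\ge c\min(s^2,1)$ for all $s$, (3) gives $w\le\Lambda^{-4/3}\max\{(mp)^{-1/2},(np)^{-1/3}\}$. Thus $t\le1$, and in case (a) also $npw\le mp$. Using (3) again,

$$\Lambda^2\eta\min(mp,npt)\le\beta,\qquad\text{and in case (a)}\quad\Lambda^2\eta\,npt\le\beta,\tag{12}$$

where $\beta$ can be made arbitrarily small by increasing $C_2$. The constants below do not depend on $C_2$. We will show that $R^*(\nu)\ge ct^2$.

In this subsection $f$ denotes the density of $\nu$ away from zero. Set $b=f(t)$, $b'=f(2t)$ and $\underline f=\min(f,b)$. Then

$$\nu=\underline f+a\lambda,$$

where $a\ge0$ is the mass of the peak and $\lambda$ is a probability measure on $[-t,t]$.

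**Lemma 12** *(i) $H^2(\underline f,\underline f(\cdot-x))\le C\eta$ for $|x|\le t$.*

*(ii) Either $a\le C\eta$, or $b'>0$ and $a^2\le C\eta tb'$.*

*(iii) If $\nu$ is log-concave, then $\omega_\nu(t)\le C\eta$.*

**Proof** Let $\tilde f$ be the density of $N+wG$ conditional on $|wG|\le t/2$. It is within total variation $e^{-8\Lambda}$ of $f_w$. By (4),

$$H^2(\tilde f,\tilde f(\cdot-x))\le C\eta\qquad(|x|\le4t).\tag{13}$$

We have $\tilde f\ge b$ on $[-t/2,t/2]$ and $\tilde f\le b'$ on $[5t/2,7t/2]$. Hence

$$t(\sqrt b-\sqrt{b'})^2\le C\eta.\tag{14}$$

(i) Let $0\le x\le t$. For $y\ge t$, monotonicity gives

$$\tilde f(y-t/2)\ge f(y)\ge f(y+x)\ge\tilde f(y+3t/2).$$

By (13), the integral of $(\sqrt{\underline f(y)}-\sqrt{\underline f(y+x)})^2$ over $y\ge t$ is at most $C\eta$. The same holds over $y\le-2t$ by reflection. For $y\in[-2t,t]$, both values of $\underline f$ lie in $[b',b]$, and (14) applies.

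(ii) Let $z\le4tb$ be the mass of $\tilde f$ on $[2t,6t]$. The smoothed peak lies in $[-2t,2t]$. By unimodality, the smoothed $\underline f$ gives that interval mass at least $z$. So (13) implies $(\sqrt{a+z}-\sqrt z)^2\le C\eta$. With (14),

$$a^2\le C\eta(a+tb)\le C\eta(a+\eta+tb').$$

The two alternatives correspond to $tb'\le a+\eta$ and $tb'>a+\eta$.

(iii) If $b'>b/2$, log-concavity gives $f(0)\le b^2/b'$, and so $\sqrt{f(0)}-\sqrt{b'}\le3(\sqrt b-\sqrt{b'})$. The proof of (i) then applies to $f$ itself. Otherwise $f(kt)\le2^{1-k}b$ for all $k\ge1$, so

$$\mathbb P(|N|>t)\le4tb\le2\,\mathbb P(|N|\le t).$$

Now (5) gives $\eta\ge c$, while $\omega_\nu\le2$. ■

Case (b) follows from Lemma 12(iii), (12) and Lemma 11. In case (a), if $a\le C\eta$, then $\omega_\nu(t)\le C\eta+2a\le C\eta$ and Lemma 11 applies again. If $npt<1$, it applies with $t/32$ in place of $t$. The next lemma, with Lemma 10, covers the remaining case.

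**Lemma 13** *Suppose that $npt\ge1$, $b'>0$, $a^2\le C\eta tb'$ and $\Lambda^2\eta\,npt\le\beta$. If $\beta$ is small enough, there are priors $\mathsf P_\pm$ with $TV(Q_+,Q_-)\le1/2$.*

**Proof** *The priors.* Let $K=\lceil\log_2(npt)\rceil+2\le C\Lambda$ and $s_k=2^{-k}t$. For $k\in[K]$ and $1\le e<2^k$, define the tent $\tau_{k,e}(x)=(s_k-|x-es_k|)_+$. Under $\mathsf P_\pm$, let

$$\zeta=\pm\kappa\tau_{1,1}+\frac\kappa{8K}\sum_{k,e}U_{k,e}\tau_{k,e},$$

where the $U_{k,e}$ are independent and uniform on $[-1,1]$. Level $k$ of the sum has slope at most $2$ and height at most $s_k$. The random term therefore has slope at most $\kappa/4$ and height at most $\kappa t/8$, so the priors meet the requirements of Section B.1.

*A density bound.* Call a subset of $[0,t]$ *separated* if its points are at least $1/(np)$ from each other and from the endpoints. Take a separated set $x_1<\dots<x_k$, and put $x_0=0$ and $d_i=\min(x_i-x_{i-1},\,t-x_i)$.

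For each $i$, one of our levels has scale in $(d_i/4,d_i/2]$. At that level, choose the tent centered nearest to $x_i$. Its value at $x_i$ is at least $d_i/8$, and its support lies in $(x_{i-1},t)$. Given all other coefficients, the $k$ chosen coefficients determine $(\zeta(x_1),\dots,\zeta(x_k))$ by an invertible triangular affine map. This vector therefore has a density bounded by

$$\prod_{i=1}^k\frac{C\Lambda}{d_i}.\tag{15}$$

*Moving only the peak.* Fix a sign. Define $\tilde Q$ like $Q_\pm$, but draw the value at position $x$ from $\underline f+a\lambda_{\zeta(x)}$. By Lemma 12(i),

$$H^2(Q_\pm,\tilde Q)\le C\eta\,npt\le C\beta.$$

Under $\tilde Q$, each present column is independently *marked* with probability $a$. A marked column has value $\zeta(x)$ plus a draw from $\lambda$. An unmarked column has density $f^0=\underline f/(1-a)$. Let $Q_0$ be the law under which every value has density $f^0$. Since $Q_0$ does not depend on the sign, it suffices to show that $TV(\tilde Q,Q_0)$ is small.

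Because $4tb'\le1$, we have $a^2\le C\eta$. By a union bound, the marked positions fail to be separated with probability at most

$$npt\,a^2+2a\le C\sqrt\beta.\tag{16}$$

*The second moment.* Condition on the present columns and their positions. For a separated set $S$ of them, let $W_S$ be the likelihood ratio with respect to $Q_0$ when $S$ is the marked set. It depends only on the values in $S$. Put

$$W=\sum_{S\text{ separated}}\mathbb P(\text{the marked set is }S)\,W_S.$$

Then $\tilde Q\ge WQ_0$ as measures, and $\mathbb E_0W\ge1-C\sqrt\beta$ by (16).

Let $S,S'$ be separated and $V=S\cap S'$. Under $Q_0$, given the positions and the values in $V$, the variables $W_S$ and $W_{S'}$ are independent and both have mean $W_V$. Marked values lie in $[-2t,2t]$, where $f^0\ge b'$. Adding draws from $\lambda$ preserves the density bound (15). Hence, given the positions,

$$\mathbb E_0[W_SW_{S'}]=\mathbb E_0W_V^2\le\prod_{i=1}^{|V|}\frac{C\Lambda}{b'd_i},$$

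with the $d_i$ computed for $V$. Two independent marked sets have intersection $V$ with probability at most $a^{2|V|}$. Summing over $V$ and averaging over the positions gives

$$\mathbb E_0W^2\le\sum_{k\ge0}\Big(\frac{C\Lambda\,np\,a^2}{b'}\Big)^k\int_{x_1<\dots<x_k\text{ separated}}\frac{dx_1\cdots dx_k}{d_1\cdots d_k}.$$

Integrate in the order $x_k,\dots,x_1$, using $1/d_i\le1/(x_i-x_{i-1})+1/(t-x_i)$. Each integral is at most $2\log(npt)\le2\Lambda$. As $a^2/b'\le C\eta t$,

$$\mathbb E_0W^2\le\sum_{k\ge0}(C\Lambda^2\eta\,npt)^k\le1+C\beta.$$

It follows that $TV(\tilde Q,Q_0)^2\le\mathbb E_0(W-1)^2\le C\sqrt\beta$. For small $\beta$, both $Q_+$ and $Q_-$ are within total variation $1/4$ of $Q_0$. ■

This completes the proof of Theorem 2. ■

## Appendix C. Proof of Corollary 4

(a) First take $\sigma=1$. By convexity, $H^2(\nu,f_w)\le\mathbb E\,\omega_\nu(w|G|)\le Cw^\alpha$. For $Kw\le1$, the triangle inequality and (4) give

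$$c(Kw)^{\alpha/2}\le\omega_\nu(Kw)^{1/2}\le Cw^{\alpha/2}+\tfrac12Kw\sqrt{I_w}.$$

Taking $K$ to be a large constant yields $w^2I_w\ge cw^\alpha$ for $w\le1/K$. For larger $w$, Section 2.4 gives $w^2I_w\ge c$. After rescaling,

$$w^2I_w\ge c\min\{1,(w/\sigma)^\alpha\},\qquad\omega_\nu(t)\le C\min\{1,(t/\sigma)^\alpha\}.$$

The first inequality shows that, whenever $mp'\ge C$,

$$r_\nu(p')\le C\max\Big\{\frac\sigma{(mp')^{1/\alpha}},\ \Big(\frac{\sigma^\alpha}{np'}\Big)^{1/(1+\alpha)},\ \frac1{np'}\Big\}.$$

Theorem 1 gives the upper bound. For the lower bound, apply Lemma 11 with $t$ a small multiple of each of these three terms at $p'=p$.

(b) An atom of mass $a$ gives $\|f_w\|_\infty\ge a/(\sqrt{2\pi}\,w)$, so $w^2I_w\ge ca^2$ by (5). Hence $r_\nu(p')\le C/(np')$ whenever $mp'\ge C$. Lemma 11 with $t=1/(32np)$ gives the lower bound.

(c) Let $\varphi_s$ be the centered normal density of variance $s^2$. Then $f_w=B_1+B_2$, where $B_1=(1-a)\varphi_{\sqrt{1+w^2}}$ and $B_2=a\varphi_w$. For $w\le1$,

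$$I_w\le2\int\frac{(B_1')^2}{B_1}+2\min\Big\{\int\frac{(B_2')^2}{B_1},\int\frac{(B_2')^2}{B_2}\Big\}\le C+C\min\Big\{\frac{a^2}{w^3},\frac a{w^2}\Big\}.$$

The derivatives $B_1'$ and $B_2'$ have the same sign. Integrating over $[w,2w]$ therefore gives $w^2I_w\ge ca^2/(a+w)$. Since also $I_w\ge c$,

$$w^2I_w\asymp w^2+\frac{a^2}{a+w}\qquad(w\le1).$$

For $m=n$ and $np'\ge C$, definition (3) now gives $r_\nu(p')\asymp(np')^{-1/3}$ if $np'a^2\le c$, and $r_\nu(p')\asymp1/(anp')$ if $np'a^2\ge C$. The law is unimodal, so Theorems 1 and 2(a) complete the proof. ■
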